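# Ranking a set of objects in k stages: the cost of a wide quality range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate ranking of $N$ objects with qualities in $[0,R]$, when object $i$ is preferred to object $j$ with probability $F(q_i-q_j)$. For bounded $R$, one non-adaptive stage of comparisons is known to be order-optimal. We ask what happens when $R$ grows and the comparisons are collected in a fixed number $k$ of stages. We assume that $F$ is known and has regular tails $e^{-\Theta(x^\beta)}$ with $\beta\ge1$, as in the Bradley–Terry–Luce and Gaussian Thurstone models. We require error probability $1/N$ and count expected comparisons.

At fixed accuracy, and for every fixed $k\ge2$, we prove that $O(N\log N)$ comparisons suffice if and only if $R=O(\log^{k-2}N)$. With one or two stages, the cost per object is at least exponential in $R^\beta$ until it reaches order $N^{1/3}$. With three stages it is $\sqrt R$ up to logarithmic factors, for $R\le N^{1/8}$. For $k\ge4$ we determine the complexity up to constant factors, for accuracies $N^{-1/(20k)}\le\epsilon\le1/4$ and ranges $1\le R\le N^{1-1/k-\gamma}$, where $\gamma>0$ is fixed.

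## 1 Introduction

Pairwise judgments collected from a crowd are a common way to order products, players or texts. Such a campaign spends two resources. Each comparison costs money. Each stage costs time, because its answers must arrive before the next stage is planned.

Christoforou, Nordio, Tarable and Leonardi [1] showed that one stage attains the optimal number of comparisons when the qualities lie in a fixed compact set. They also proposed a multistage refinement, which they evaluated by simulation. Under their assumption, extra stages can improve only the constant. That constant, however, deteriorates very quickly with the width of the quality set, since comparing distant objects says almost nothing about their exact difference.

In this work the width is a parameter. We find how wide a range $k$ stages can handle at optimal cost, and what must be paid beyond that point.

### 1.1 System model

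Object $i\in\{1,\dots,N\}$ has an unknown quality $q_i\in[0,R]$, where $R\ge1$. A worker comparing $i$ and $j$ prefers $i$ with probability $F(q_i-q_j)$. All answers are independent, and a pair may be compared repeatedly.

The function $F$ is a continuously differentiable distribution function with $F(-x)=1-F(x)$. We assume that, for some $\beta\ge1$, some $A>0$ and all $x\ge0$,

$$F'(x)\ge e^{-A(1+x^\beta)},\qquad \frac{F'(x)^2}{F(-x)}\le Ae^{-x^\beta/A}. \tag{1}$$

Integrating $F'$ and the derivative of $\sqrt{F(-x)}$ gives

$$e^{-C(1+x^\beta)}\le F(-x)\le Ce^{-cx^\beta}. \tag{2}$$

Assumption (1) covers

- the Bradley–Terry–Luce (BTL) model, $F(x)=1/(1+e^{-x})$, with $\beta=1$;
- the Thurstone model with Gaussian noise, with $\beta=2$.

A *$k$-stage algorithm* knows $F$ and $R$ and may be randomized. At the start of each stage it chooses a finite list of comparisons, using the answers from earlier stages.

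An *$\epsilon$-ranking* places $i$ before $j$ whenever $q_i>q_j+\epsilon$. An algorithm is *$(\epsilon,1/N)$-PAC* if, for every $\mathbf q\in[0,R]^N$, it returns an $\epsilon$-ranking with probability at least $1-1/N$. The complexity $\mathcal C_k$ is the infimum, over such $k$-stage algorithms, of the worst-case expected number of comparisons.

### 1.2 Paper contribution and related work

Put $L=\ln N$ and $\Lambda=L/\epsilon^2$. Every algorithm needs $\Omega(N\Lambda)$ comparisons, so we call a cost of $O(N\Lambda)$ *order-optimal*. Define

$$y=\ln\Big(e+\frac{RL}{\Lambda^{k-1}}\Big),\qquad d_k=\Lambda+\Big[RL\big(y^{-1-1/\beta}+L^{-1/\beta}\big)\Big]^{1/(k-1)}. \tag{3}$$

Our main regime, for fixed $k\ge2$ and $\gamma>0$, is

$$N^{-1/(20k)}\le\epsilon\le\tfrac14,\qquad 1\le R\le N^{1-1/k-\gamma}. \tag{4}$$

In this regime we prove $\mathcal C_k=\Omega(Nd_k)$ for all $k\ge2$, and a matching upper bound for all $k\ge4$. For $k=3$, fixed $\epsilon$ and $R\le N^{1/8}$, our bounds differ by a factor $O(\sqrt L)$, and they agree on when three stages are order-optimal. At fixed $\epsilon$, therefore, each stage after the second extends the order-optimal range by a factor $\Theta(\log N)$. We also show that two stages do not remove the exponential dependence on the range.

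For fixed comparison graphs, error bounds are given in [1], [5]–[8]. Dependence on the spread of the qualities is a familiar difficulty there. For instance, the BTL bounds of [5], [6] grow exponentially with it. At the other extreme, sequential algorithms need no bound on $R$ [2]–[4]. The algorithm of [4] uses $O(N\Lambda)$ comparisons under transitivity assumptions that both models above satisfy, but it does not run in a fixed number of stages.

Bounded adaptivity has mostly been studied for exact sorting and selection. Randomized noiseless sorting in $k$ rounds costs $\Theta(N^{1+1/k})$ [9], [10]. With a constant error rate per comparison, Braverman, Mao and Peres [12] give tight sorting bounds for one and two rounds, and bounds within polylogarithmic factors for more. Noisy selection in rounds is treated in [11], [13], and approximate sorting with adversarial comparisons in [14]. To our knowledge, none of these works gives a trade-off between stages and quality range.

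We borrow several ideas. Random pivots come from parallel sorting [9], [12]. Preparing a sample ahead of the other objects, and using nested samples compared with different reliabilities, appear in [11], [12]. Setting aside objects that are close to an anchor comes from [3]. Our lower bounds build on round elimination and change of measure.

Section 2 describes the algorithms, Section 3 states the bounds, and Section 4 concludes. The proofs are in the appendices.

### 1.3 Notation

The letters $c,C$ denote positive constants that may depend on $F,k,\gamma$ and may change from line to line. Throughout, $N$ is sufficiently large in terms of the same parameters. Distances between objects are differences of qualities. Comparing an object with itself means tossing a fair coin.

## 2 Multistage quality estimation

The first $k-2$ stages locate each object roughly. Stage $k-1$ certifies that it is close to a reference object. Stage $k$ measures the difference between the two.

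### 2.1 Measuring quality differences

**Gauges.** Let $\eta=\epsilon/100$, and let $[t]_H$ be $t$ clipped to $[-H,H]$. A *gauge of range $H\ge1$* compares two objects $\lceil C\Lambda e^{CH^\beta}\rceil$ times, clips the observed frequency to $[F(-H),F(H)]$ and applies $F^{-1}$. This is a clipped form of the edge estimator of [1]. By (1) and Hoeffding's inequality, it returns $[q_i-q_j]_H$ within $\eta$, except with probability $N^{-10}$.

**Charts.** A *chart of range $H$* of a set $P$ is a table giving $[q_u-q_v]_H$ within $2\eta$ for all $u,v\in P$.

**Proposition 2.1.** *For fixed $r$, a set of $n\le N$ objects can be charted with range $H$ in $r$ stages, using $n^{1+1/r}L^{O(1)}$ gauges of range $4H$. The failure probability is $O(N^{-7})$.*

From a chart we greedily extract a maximal subset whose estimated pairwise distances exceed $3/2$. Its members are the *anchors* of $P$. They are more than $1$ apart and their order is known. Each point of $P$ is assigned to an anchor within distance $2$.

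The anchors cut the real line into half-open *gaps*. We write $g_v$ for the length, possibly infinite, of the longer gap adjacent to anchor $v$.

**Proposition 2.2.** *Let $D\ge1$, and let $P$ be charted with range $H\ge100D$. Suppose that all gauges are accurate and that each object is of one of two types.*

- *Attached: it has been gauged against a point of $P$ at some distance $t\le11D$, with range at least $t+1$.*
- *Loose: it has been gauged with range $H$ against the anchors bounding its gap, and with range at least $1$ against every other loose object in that gap.*

*Then an $\epsilon$-ranking can be computed from the measurements.*

Both propositions are proved in Appendix A.

**Matches.** A *match of weight $m\ge1$* between an object and an anchor consists of $\lceil Km\rceil$ fresh comparisons. The anchor may be represented in them by objects within distance $2$ of it. A side *scores* if it wins at least a fraction $\kappa=F(-6)/2$ of the comparisons. At least one side always scores.

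There is $z_0\ge4$, depending only on $F$, such that for any $K_0$ a large enough integer $K$ gives

$$\mathbb P(\text{a side that is worse by }t\ge z_0\text{ scores})\le e^{-K_0mt^\beta}, \tag{5}$$

$$\mathbb P(\text{a side that is not worse by more than }4\text{ fails to score})\le e^{-K_0m}. \tag{6}$$

Indeed, with $n$ comparisons the first probability is at most $2^nF(2-t)^{\kappa n}$, to which (2) applies. The second is at most $e^{-2\kappa^2n}$.

### 2.2 Four or more stages

Set $d=d_k$, $\sigma=1/(6k)$, $D=(\theta L)^{1/\beta}$ and $H=100kD$. By (4), we can fix $\theta\in(0,1]$ so small that a gauge of range $4H$ costs at most $N^\sigma$. Let $x=\max\{z_0,(c_0y)^{1/\beta}\}$. The constant $c_0$ is taken small, and then $K_0$ large, as specified in Appendix B.

All distances used below are read from charts. In borderline cases the algorithm includes an anchor or rounds a weight up. Since the errors are below $1/100$ and anchors are more than $1$ apart, this changes the counts only by constant factors.

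**Samples.** Give each object an independent uniform mark in $[0,1]$. Let $P_j$ contain the objects with mark at most $p_j$, where

$$p_j=d^j/N\quad(1\le j\le k-2),\qquad p_{k-1}=\big(d^{k-2}N^{2\sigma-1}\big)^{1/2}.$$

The samples are nested. In parallel with the steps below, chart $P_1$ in stage 1, and chart each $P_j$ with $j\ge2$ in the first $j-1$ stages. All these charts have range $H$. Write $S=P_{k-1}$.

**Stages $j=1,\dots,k-2$.** Each object $i$ carries an interval $J_j(i)$, its *window*, starting from $J_0(i)=\mathbb R$. Let $I$ be the $2D$-neighborhood of $J_{j-1}(i)$. Object $i$ plays a match against each anchor of $P_j$ in $I$, with the following weights.

In stage 1, it is compared $K$ times with every point of $P_1$. The results are afterwards grouped by anchor. Thus the weight of an anchor is the number of points assigned to it.

For $j\ge2$, scan the anchors upward and group them into *cells*, opening a new cell whenever the current one would span more than $D$. A cell is *crowded* if more than $L$ points are assigned to its anchors.

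- In an uncrowded cell, the weight of an anchor is again its number of points.
- In a crowded cell, the extreme anchors have weight $L$, and every other anchor $v$ has weight $g_v$.

A cell with $n$ points therefore has total weight $O(\min\{n,L\})$. An interval of length $\ell$ meets $O(1+\ell/D)$ cells.

Let $a$ be the largest quality of an anchor against which $i$ scores. Let $b$ be the smallest quality of an anchor that scores against $i$. A missing $a$ is replaced by the lower endpoint of $I$, and a missing $b$ by the upper endpoint. Put $J_j(i)=[a,b]$ if $a\le b$, and $J_j(i)=\{a\}$ otherwise. Each finite endpoint is stored as a sample object plus a multiple of $2D$, so it can be located in the next chart.

**Stage $k-1$.** We now use the anchors of $S$, and write $J=J_{k-2}(i)$. The *scales* are the numbers $z=x,2x,4x,\dots$ not exceeding $D$.

For each scale, choose a $z/2$-separated set of anchors that comes within $z$ of every anchor. Add all anchors with $g_v\ge z$, and call the result $\mathcal A_z$. An interval of length $\ell$ contains $O(1+\ell/z)$ members of $\mathcal A_z$.

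Object $i$ plays one match against each anchor $v$ within $10D$ of $J$, with weight

$$\frac LD\min\{g_v,D\}+\sum_z\frac{L}{z^\beta}\,\mathbf 1\{v\in\mathcal A_z,\ \operatorname{dist}(q_v,J)\le5z\}. \tag{7}$$

Object $i$ is *certified at scale $z$* if there are anchors $u,v$, both played with weight at least $L/z^\beta$, such that $i$ scores against $u$, $v$ scores against $i$, and the chart gives $q_v-q_u\le9z$. An object certified at no scale is a *stray*.

**Stage $k$.** A certified object takes its smallest certified scale $z$ and is gauged against the corresponding $u$ with range $12z$.

For a stray $i$, let $\hat h(i)$ be the number of anchors below the $10D$-neighborhood of $J$, plus the number against which $i$ scored in stage $k-1$. Number the anchors upward. Gauge $i$, with range $H$, against all anchors whose number is within $3D$ of $\hat h(i)$, and against all strays $j$ with $|\hat h(i)-\hat h(j)|\le3D$.

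The ranking is then obtained from Proposition 2.2. If inconsistent measurements prevent a step from being carried out, the algorithm stops.

### 2.3 Three stages

For $k=3$ we use the same scheme with $d=\Lambda+\sqrt{R\Lambda}$, $x=z_0$ and $p_2=N^{-3/5}$. There may now be too many strays to compare in pairs, so we make three changes.

**Stage 1.** Independently of the marks, sample a set $S'$ at rate $\sqrt{d/N}$. Keep each of its points with probability $1/L$ to form $S''$. Estimate all differences between $S'\cup P_1$ and $S''$ with range $10$ and accuracy $1/400$, at cost $O(L)$ each.

Call the anchors of $S''$ *posts*. A point of $S'$ is an *extra* if its estimated distance from every post exceeds $3.5$. Extras are more than $3$ from all posts, and we know between which posts they lie. Every other point of $S'$ is within $4$ of a post.

**Stage 2.** For each gap of the posts that meets $J_1(i)$, object $i$ also plays a match of weight $L$ against each bounding post, and a match of weight $1$ against each extra in the gap. Meanwhile, chart with range $H$ the set $B$ consisting of $S$, the posts and the extras.

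**Stage 3.** Treat certified objects as before. Gauge each stray against all anchors of $B$, with range $H$.

Each gap of the anchors of $B$ that is wider than $21D$ splits $B$ into a lower and an upper part. The *pool* of this gap consists of the objects that, in their own matches, never scored against the upper part and were never scored against by the lower part. Gauge all pairs within each pool with range $1$. Finally, apply Proposition 2.2 to $B$.

## 3 Asymptotic analysis

**Theorem 3.1.** *Assume (1) and (4).*

1. *For every $k\ge2$, $\ \mathcal C_k\ge cNd_k$.*
2. *For every $k\ge4$, $\ \mathcal C_k\le CNd_k$.*
3. *If $k=3$ and $R\le N^{1/8}$, then $\mathcal C_3\le CN(\Lambda+\sqrt{R\Lambda})$.*

Parts 2, 3 and 1 are proved in Appendices B, C and D, respectively.

Two stages face a further obstruction.

**Theorem 3.2.** *Assume (1), $R\ge1$ and $0<\epsilon\le1/4$. Then*

$$cN\min\{e^{cR^\beta},N^{1/3}\}\le\mathcal C_2\le\mathcal C_1\le CN\Lambda e^{CR^\beta}.$$

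The proof is in Appendix D.

**Corollary 3.3.** *Assume (1), and fix $\epsilon\in(0,1/4]$ and $k\ge2$. For any sequence $R=R(N)\ge1$,*

$$\mathcal C_k=O(N\log N)\quad\Longleftrightarrow\quad R=O(\log^{k-2}N).$$

*Proof.* Sufficiency follows from Theorem 3.2 for $k=2$, and from parts 2 and 3 of Theorem 3.1 otherwise. For necessity, $\mathcal C_k$ is nondecreasing in $R$, so we may replace $R$ by $\min\{R,N^{1/4}\}$. With $\rho=RL/\Lambda^{k-1}$,

$$d_k/\Lambda\ge\big(\rho/\ln^2(e+\rho)\big)^{1/(k-1)}.$$

This is unbounded whenever $R/L^{k-2}$ is. ∎

**Example 3.1.** For fixed $\epsilon$ and $k\ge4$, the order of $\mathcal C_k/N$ is as follows.

| Range | BTL | Gaussian Thurstone |
|---|---|---|
| $R=O(L^{k-2})$ | $L$ | $L$ |
| $R=L^a$, $a>k-2$ | $(RL/\ln^2L)^{1/(k-1)}$ | $(RL/\ln^{3/2}L)^{1/(k-1)}$ |
| $R=N^a$, $0<a<1-1/k$ | $R^{1/(k-1)}$ | $(R\sqrt L)^{1/(k-1)}$ |

**Remark 3.1.** The exponent $1-1/k$ in (4) is where the range stops affecting the polynomial order of the cost. Fix $\epsilon$ and let $R\ge N^{1-1/k}$. Charting all objects with $H=1$ costs $N^{1+1/k+o(1)}$ and yields an $\epsilon$-ranking. Theorem 3.1, applied with arbitrarily small $\gamma$, gives the same exponent from below.

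**Remark 3.2.** The exponent in (3) is $1/(k-1)$ because of an alternative that need not occur in the actual instance. Two objects could sit alone, far from all others, and could then be ordered economically only by comparing them directly. The algorithm must rule this out for nearly every pair before it plans the last stage. The two terms inside the bracket in (3) come from the two ways, analyzed in Appendix D, in which it can fail to do so.

## 4 Conclusions

For known preference models satisfying (1), fixed accuracy and error probability $1/N$, we identified the quality ranges on which a fixed number $k\ge2$ of stages is order-optimal. The dependence on the range changes from exponential to polynomial at the third stage. From the fourth stage on, (3) gives the complexity up to constants throughout the regime (4).

Our bounds do not match up to constants for two stages, or for three stages beyond the order-optimal range. We have also not treated constant error probability, or a number of stages that grows with $N$.

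## References

[1] E. Christoforou, A. Nordio, A. Tarable, E. Leonardi, "Ranking a set of objects: a graph based least-square approach," arXiv:2002.11590, 2020.

[2] B. Szörényi, R. Busa-Fekete, A. Paul, E. Hüllermeier, "Online rank elicitation for Plackett–Luce: a dueling bandits approach," NIPS, 2015.

[3] M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh, "Maximum selection and ranking under noisy comparisons," ICML, 2017.

[4] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, V. Ravindrakumar, "The limits of maxing, ranking, and preference learning," ICML, 2018.

[5] N. B. Shah et al., "Estimation from pairwise comparisons: sharp minimax bounds with topology dependence," JMLR, 2016.

[6] W. Li, S. Shrotriya, A. Rinaldo, "$\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs," arXiv:2110.10825, 2021.

[7] Y. Chen, "Ranking from pairwise comparisons in general graphs and graphs with locality," arXiv:2304.06821, 2023.

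[8] Y. Yang, C. Ma, "Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs," arXiv:2610.09030, 2026.

[9] N. Alon, Y. Azar, U. Vishkin, "Tight complexity bounds for parallel comparison sorting," FOCS, 1986.

[10] N. Alon, Y. Azar, "The average complexity of deterministic and randomized parallel comparison-sorting algorithms," SIAM J. Comput., 1988.

[11] M. Braverman, J. Mao, S. M. Weinberg, "Parallel algorithms for select and partition with noisy comparisons," STOC, 2016.

[12] M. Braverman, J. Mao, Y. Peres, "Sorted top-k in rounds," COLT, 2019.

[13] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna, "Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons," COLT, 2017.

[14] C. Trevisan, "Sorting and selection in rounds with adversarial comparisons," arXiv:2310.09483, 2023.

## Appendix A. Proofs of Propositions 2.1 and 2.2

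**Proposition 2.1.** For $r=1$, gauge all pairs. For $r>1$, gauge all objects against $\lceil n^{1/r}\rceil$ random pivots.

Suppose $u$ is estimated to be within $2H$ of a pivot. For any $v$, subtract the estimates of $u$ and $v$ against that pivot and clip the result. This gives $[q_u-q_v]_H$ within $2\eta$.

Every remaining object is more than $H$ from each pivot, on a known side. Two such objects separated by a pivot have a known clipped difference. It remains to chart the groups between consecutive pivots.

Except with probability $N^{-10}$, every $CLn^{1-1/r}$ objects consecutive in quality include a pivot. So each group has at most that size. Chart the groups in parallel in $r-1$ stages. By induction this takes $L^{O(1)}n^{1/r}$ gauges per object. A union bound gives the failure probability. ∎

**Proposition 2.2.** Consider a measurement of a difference $t$ with range $H'$. If the estimate exceeds $-H'+2\eta$, subtracting $2\eta$ gives a valid lower bound on $t$. When $t\ge-H'+5\eta$, this bound is available and is at least $\min\{t,H'\}-4\eta$.

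Declare $i$ better than $j$ if some chain of at most three measurements from $i$ to $j$ has lower bounds with a positive sum. All declarations are true, so they extend to a linear order. It remains to show that every pair with $q_i>q_j+\epsilon$ is declared.

Suppose both objects are within $20D$ of an anchor. They have then been gauged against points $v,v'\in P$, respectively, at distance at most $20D$. The chain $i,v,v',j$ has sum at least $\min\{q_i-q_j,H-40D\}-12\eta>0$.

Otherwise, by symmetry, assume that $i$ is more than $20D$ from every anchor. Then $i$ is loose. If $j$ is loose in the same gap, their direct gauge suffices.

If not, the gap of $i$ has a lower anchor $v$. Let $v'$ be the point to which $j$ is attached or, if $j$ is loose, the upper anchor of its gap. In both cases $q_{v'}-q_j\ge-11D$. Also $q_v-q_{v'}\ge-2$, because $v'$ is within $2$ of an anchor lying below $q_i+20D$, and any such anchor is at or below $v$. The chain $i,v,v',j$ has sum at least $20D-2-11D-12\eta>0$. ∎

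## Appendix B. Proof of Theorem 3.1, part 2

By (3) and (4), $\Lambda\le d\le N^{1/k}$ and $R\le d^{k-1}$. Also $y\le2L$ and $d/\Lambda\ge ce^{y/(2k)}$.

A gauge of range $12z$ costs at most $C\Lambda e^{C_1z^\beta}$, where $C_1$ depends only on $F$. Take $c_0\le\min\{\theta/2,1/(2kC_1)\}$. Then $x\le D$ and $\Lambda e^{C_1x^\beta}\le Cd$. Take $K_0\ge\max\{20\cdot2^\beta/\theta,\ 2^\beta C_1+1\}$.

For the analysis, number the objects so that $q_1\le\dots\le q_N$, and put $q_0=0$ and $q_{N+1}=R$. Write $|J|$ for the length of $J\cap[0,R]$.

Except with probability $O(N^{-5})$, all of the following hold.

- The samples have sizes $O(Np_j)$, all gauges are accurate, and the charts satisfy Proposition 2.1.
- Every $CL/p_{k-1}$ consecutive objects include a point of $S$.
- No side scores in a match of weight $m$ while being worse by $t\ge z_0$ with $mt^\beta\ge D^\beta$.

We discard the exceptional runs, and others of total probability $O(N^{-5})$ as they arise. No pair is ever compared more than $O(N^\sigma)$ times, so these runs add $o(1)$ to the expected cost. Probabilities concerning matches are computed given the marks and accurate charts.

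**Step 1: windows stay near their objects.** If $q_i\in I$, then $\operatorname{dist}(q_i,J_j(i))>z$ forces $a>q_i+z$ or $b<q_i-z$. In either case a side scored while worse by more than $z$. By induction, $\operatorname{dist}(q_i,J_j(i))\le D$, and hence $I\supseteq[q_i-D,q_i+D]$ at every stage. Summing (5) over the separated anchors gives

$$\mathbb P\big(\operatorname{dist}(q_i,J_j(i))>z\big)\le Ce^{-K_0z^\beta}\qquad(z\ge z_0). \tag{8}$$

**Step 2: windows are short on average.** Imagine that in stage $j$ object $i$ also plays the anchors outside $I$. Any anchor $v$ with $q_v\ge q_i-2$ that scores, in a real or imagined match, satisfies $b\le q_v$.

Let $l^+$ be the first index above $i$ that belongs to $P_j$ and whose anchor either lies in a crowded cell or scores against $i$. If there is none, put $l^+=N+1$. In stage 1 no cell counts as crowded.

Let $\nu(i,l)$ be the number of points of $P_j$ with index in $(i,l]$. If $l^+>l$, then anchors of total weight at least $\nu(i,l)$ all failed to score. By (6), this has conditional probability at most $e^{-\nu(i,l)}$. Averaging over the marks,

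$$\mathbb P(l^+>l)\le e^{-p_j(l-i)/2}. \tag{9}$$

Suppose the anchor $v$ of $l^+$ lies in a crowded cell. The anchors of that cell in $[q_v,q_v+t]$ have total weight at least $\min\{t,L\}$: either they include an extreme anchor, or the gaps just above them have total length at least $t$. These matches are independent of $l^+$. Moreover, the top anchor of the cell scores except with probability $N^{-20}$. In all cases, therefore,

$$\min\{b,R\}\le q_{l^+}+2+\tau,$$

where $\mathbb E\tau\le C$, and $\tau\le2D$ outside discarded runs. Define $l^-<i$ symmetrically for the lower endpoint.

By (9),

$$\sum_i\mathbb E(q_{l^+}-q_i)=\sum_i\sum_{l=i}^N(q_{l+1}-q_l)\,\mathbb P(l^+>l)\le CR/p_j.$$

Together with the symmetric bound, this gives

$$\frac1N\sum_i\mathbb E|J_j(i)|\le C\big(1+R/d^j\big). \tag{10}$$

**Step 3: cost of the first $k-2$ stages.** Stage 1 costs $O(d)$ per object. In stage $j+1\le k-2$, object $i$ plays only anchors within $O(D)$ of $[q_{l^-},q_{l^+}]$.

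Apart from $O(1)$ cells near the two ends, the points of the cells involved have indices strictly between $l^-$ and $l^+$. The end cells cost $O(L)$. Each other cell costs at most a constant times its number of points.

The mark of $l$ is independent of $\nu(i,l-1)$. Hence the expected number of points of $P_{j+1}$ between $i$ and $l^+$ is at most

$$\sum_{l>i}p_{j+1}\,\mathbb E e^{-\nu(i,l-1)}\le Cp_{j+1}/p_j=Cd.$$

The same holds below $i$, so each of these stages costs $O(Nd)$.

**Step 4: cost of stage $k-1$.** The weights (7) sum to at most

$$C\frac LD(|J|+D)+C\sum_z\frac L{z^\beta}\Big(1+\frac{|J|}z\Big)\le CL+CL|J|\big(D^{-1}+x^{-1-\beta}\big).$$

By (10) and (3), the average over objects is at most

$$CL+\frac{CRL}{d^{k-2}}\big(L^{-1/\beta}+y^{-1-1/\beta}\big)\le Cd.$$

**Step 5: certification.** A certificate at scale $z$ implies $q_u-z\le q_i\le q_v+z$, and so $|q_i-q_u|\le11z$. Every certified object thus becomes attached.

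Call $i$ *shallow* if it is within $4$ of an anchor of $S$. Let $i$ be shallow, and suppose $\operatorname{dist}(q_i,J)\le z$. There are two cases.

- Some anchor lies in $[q_i+2z,q_i+3z]$. Then some $v\in\mathcal A_z$ lies in $[q_i+z,q_i+4z]$. Since one side must score, (5) shows that $v$ scores except with probability $e^{-K_0z^\beta}$.
- No anchor lies there. Let $v$ be the highest anchor below $q_i+2z$. Then $q_v\ge q_i-4$ and $g_v\ge z$, so $v\in\mathcal A_z$. Its weight is at least $Lz/D\ge z^\beta$. By (6), it scores except with probability $e^{-K_0z^\beta}$.

In both cases $q_v\le q_i+4z$. Also $v$ is within $5z$ of $J$, so its weight is at least $L/z^\beta$. The symmetric argument supplies $u$ with $q_u\ge q_i-4z$. Combining this with (8),

$$\mathbb P(i\text{ is not certified at scale }z)\le Ce^{-K_0z^\beta}.$$

The largest scale exceeds $D/2$, so we may discard the runs in which a shallow object is a stray. The expected last-stage cost of a shallow object is at most

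$$C\Lambda\Big(e^{C_1x^\beta}+\sum_ze^{C_1(2z)^\beta-K_0z^\beta}\Big)\le Cd.$$

**Step 6: the other objects.** Let $h(i)$ be the number of anchors below $q_i$. Only anchors within $D$ of $q_i$ can be miscounted, so $|\hat h(i)-h(i)|\le D+1$. Every stray therefore becomes loose, and Proposition 2.2 yields an $\epsilon$-ranking.

The non-shallow objects of a gap are consecutive and include no point of $S$. So there are at most $CL/p_{k-1}$ of them in each of at most $R+2$ gaps. Each takes part in $O(DL/p_{k-1})$ last-stage gauges of its own. Their total cost is at most

$$CRL^3N^\sigma/p_{k-1}^2\le CNd\,L^3N^{-\sigma}=O(Nd).$$

**Step 7: cost of the charts.** Up to a factor $L^{O(1)}$, charting $P_1$ takes $d^2$ gauges. For $2\le j\le k-2$, charting $P_j$ takes $d^{j^2/(j-1)}$ gauges. Both numbers are at most $d^k\le dN^{1-1/k}$. Charting $S$ takes

$$(Np_{k-1})^{\frac{k-1}{k-2}}=Nd\,\big(dN^{-1/(k-2)}\big)^{\frac{k-3}2}N^{\sigma\frac{k-1}{k-2}}\le Nd\,N^{-1/(2k)+3\sigma/2}$$

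gauges, where we used $k\ge4$. Each gauge costs at most $N^\sigma$, and $5\sigma/2<1/(2k)$. The charts thus cost $o(Nd)$.

The algorithm fails with probability $O(N^{-5})\le1/N$ and has expected cost $O(Nd)$. ∎

## Appendix C. Proof of Theorem 3.1, part 3

Here $\sigma=1/18$, $R\le N^{1/8}$ and $d^2\ge R\Lambda$. Steps 1–5 of Appendix B apply with $x=z_0$. Their cost per object is $O(d+L+RL/d+\Lambda)=O(d)$. Charting $S$ costs $O(N^{4/5+\sigma})$. The additional measurements in stage 1 have expected cost $O(L\cdot Nd/L)=O(Nd)$.

**Additional matches.** For an integer $u$, let $e_u$ be the number of points of $S'$ in the maximal interval around $u$ that contains no point of $S''$. Then $\mathbb Ee_u\le2L$. Outside discarded runs, $e_u\le CL^2$ for all $u$.

Consider a gap of the posts that contains an extra. Removing length $2$ from each finite end leaves an interval of length greater than $2$. This interval contains all the extras of the gap and no point of $S''$. If object $i$ plays in the gap, the interval contains an integer within distance $5$ of $J_1(i)\cap[0,R]$.

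The window is independent of $(S',S'')$. Object $i$ therefore plays at most $CL(1+\mathbb E|J_1(i)|)$ extras in expectation. Its matches against posts obey the same cost bound. By (10), the total is $O(NL(1+R/d))=O(Nd)$.

There are $O(RL^2)$ posts and extras, so $|B|=O(N^{2/5})$ and charting $B$ costs $o(N)$. As in Step 6, there are $O(RLN^{3/5})$ non-shallow objects. Gauging each against at most $R+1$ anchors costs $O(R^2LN^{3/5+\sigma})=o(N)$.

**Correctness.** Certified objects are attached, and so are strays within $11D$ of an anchor of $B$. Any other stray lies in a gap wider than $22D$ and is more than $D$ from every point of $B$. It therefore belongs to the pool of its gap and becomes loose. Proposition 2.2 applies.

**Pool sizes.** Every gap with a pool contains a multiple $u$ of $D$ in $[-10D,R+10D]$ that is more than $D$ from all of $B$. There are $O(R)$ multiples of $D$ in this interval. Fix one. Condition on the samples and on all measurements other than matches, and suppose that $u$ has this property.

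Let $q_i<u$, and let $\nu_i$ count the points of $S'$ with index above $i$ and quality below $u$. Object $i$ can be in the pool only if $u\in J_1(i)$. In that case it plays in the gap of the posts that contains $u$.

If all $\nu_i$ points are extras of that gap, (6) shows that none scores with probability at most $e^{-\nu_i}$. Otherwise, one of them lies at most $4$ above the lower post of the gap, and hence so does $i$. That post then scores except with probability $N^{-20}$. So $i$ enters the pool with conditional probability at most $e^{-\nu_i}+N^{-20}$. Objects at or above $u$ are treated symmetrically.

Let $\mu$ be the sum of these bounds over all objects. The spacings of $S'$ in the true order are dominated by geometric variables of mean $\sqrt{N/d}$. Grouping objects by the value of $\nu_i$ and applying Minkowski's inequality gives $\mathbb E\mu^2\le CN/d$.

Pool memberships are conditionally independent. The expected squared size of the pool is therefore at most $\mathbb E(\mu+\mu^2)\le CN/d$. All pools together cost $O(R\Lambda N/d)=O(Nd)$. ∎

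## Appendix D. Proofs of Theorem 3.1, part 1, and Theorem 3.2

Fix an $(\epsilon,1/N)$-PAC algorithm whose expected cost is at most $Nd$ on every instance.

### D.1 The basic bound

Let all qualities equal $1/2$. Some two objects take part in at most $4d$ comparisons each, in expectation. Moving them to $1/2+\epsilon$ and $1/2-\epsilon$, in either order, changes the law of the experiment by Kullback–Leibler divergence at most $Cd\epsilon^2$.

One order of the two objects is output with probability at least $1/2$. Under the opposite alternative it has probability at most $1/N$. Data processing gives $Cd\epsilon^2\ge L/2-\ln2$, and so

$$d\ge c\Lambda. \tag{11}$$

### D.2 No pair can be neglected

Let $t,t'>0$ satisfy $t/4\le t'\le4t$. Let $P$ and $Q$ be the Bernoulli laws with parameters $F(t)$ and $F(t')$. We claim that there are $\lambda\in(0,1]$ and $c_1>0$ such that, with $w(t)=e^{-c_1|t|^\beta}$,

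$$\mathbb E_P(P/Q)^\lambda\le1+C\min\{1,|t-t'|^2\}\,w(t). \tag{12}$$

For $r\ge0$, treating $r\le4$ and $r>4$ separately gives

$$r^{1+\lambda}-1-(1+\lambda)(r-1)\le9(\sqrt r-1)^2\max\{1,r\}^\lambda.$$

Put $r=P/Q$ and average under $Q$. By (1), $\sum(\sqrt P-\sqrt Q)^2\le C|t-t'|^2e^{-ct^\beta}$. By (2), $r\le e^{C(1+t^\beta)}$. Taking $\lambda$ and then $c_1$ small proves (12).

Let $X_i$ be the sum of $w(q_i-q_l)$ over all comparisons $\{i,l\}$ in the first $k-1$ stages. Let $T_i$ be the number of comparisons involving $i$ in stage $k$. A comparison in the first $k-1$ stages is *even* if its two objects have equal quality.

Let $g\ge1$, and let $c_2>0$ be a small constant. A pair $i\ne j$ with $q_i=q_j$ is *neglected* if the following three conditions hold.

- (a) Objects $i$ and $j$ are never compared with each other.
- (b) $(T_i+T_j)\epsilon^2w(g/2)\le c_2L$.
- (c) Either $X_i+X_j\le c_2L/g^\beta$, or $X_i+X_j\le c_2L$ and both objects win all their even comparisons.

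**Lemma D.1.** *Suppose all qualities are multiples of $2g$ in $[0,R-2g]$. Then any given pair of equal quality is neglected with probability at most $4N^{-\lambda/8}$.*

*Proof.* Define two instances by raising $q_i$ by $g\pm\epsilon$ and $q_j$ by $g\mp\epsilon$. Let $\mathbb P_\pm$ be their laws. They require opposite orders of $i$ and $j$.

Let $\mathbb P_*$ generate the first $k-1$ stages from the original instance and the last stage from the $+$ instance. The event $E$ that the pair is neglected is decided before the last answers arrive. It therefore has the same probability under $\mathbb P_*$ as under the original instance.

Fix a sign. On $E$, write the log-likelihood ratio of $\mathbb P_*$ to $\mathbb P_\pm$ as $Z'+Z$. Here $Z'$ comes from the even comparisons of $i$ and $j$, and $Z$ from their other comparisons with third objects.

An even comparison contributes at most $Cg^\beta$, by (2), and at most $0$ if $i$ or $j$ wins it. Each adds $1$ to $X_i+X_j$. So (c) gives $Z'\le L/4$ when $c_2$ is small.

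Inequality (12) applies to every comparison counted in $Z$. In the first $k-1$ stages, the original distance is $t\ge2g$ and it changes by at most $g+\epsilon$. In the last stage, the distance is at least $g/2$ and it changes by at most $2\epsilon$. Applying (12) to the comparisons one after another gives

$$\mathbb E_*\exp\Big(\lambda Z-C(X_i+X_j)-C(T_i+T_j)\epsilon^2w(g/2)\Big)\le1.$$

For small $c_2$, the subtracted terms total at most $\lambda L/8$ on $E$. Hence $\mathbb P_*(E,\,Z>L/4)\le N^{-\lambda/8}$.

On the rest of $E$, the likelihood ratio is at most $\sqrt N$. Thus the $\mathbb P_*$-probability that $E$ occurs and the order of $i,j$ is wrong for the chosen sign is at most $N^{-\lambda/8}+N^{-1/2}$. Every output is wrong for one of the two signs. ∎

### D.3 The first $k-2$ stages cannot locate most objects

Let $m=\lceil C_2d\rceil$ for a large constant $C_2$. For an integer $M'\ge1$, put $M=m^{k-2}M'$, and assume $2gM\le R$. Draw the qualities independently and uniformly from $\{0,2g,\dots,2g(M-1)\}$.

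Call $i$ *quiet* if it has no even comparison in the first $k-2$ stages and $X_i\le C_2d/M'$. This is decided before the answers of stage $k-1$ arrive.

**Lemma D.2.** *The expected number of quiet objects is at least $3N/4$.*

*Proof.* Generate each answer from an independent uniform variable $U$, letting the better object lose if $U\le F(-|q_i-q_l|)$. For equal qualities, break the tie by index.

For $j\le k-2$, divide the grid into $m^j$ equal consecutive *blocks of level $j$*. After the list of stage $j$ is chosen, reveal the level-$j$ block of every object and all the variables $U$ of that stage.

Flag a comparison if its objects share a block, or if $U\le F(-s)$, where $s$ is the distance between their blocks. Reveal the exact qualities of both objects in each flagged comparison. Objects whose quality has not been revealed are *hidden*.

The revealed information determines all answers so far. The flags depend only on the blocks and the variables $U$. By induction, given the revealed information, the hidden qualities are independent and uniform in their current blocks.

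Consider a comparison of stage $j$ that involves an object hidden before that stage. Its next block is uniform among $m$ possibilities, independently of the opponent. The comparison is therefore flagged with probability at most

$$\frac1m\Big(1+2\sum_{h\ge1}F(-h)\Big)\le\frac Cm.$$

In expectation, at most $CNd/m\le N/8$ objects are revealed during the first $k-2$ stages. The others have had no even comparison.

Before each stage up to $k-1$, a hidden quality is uniform on at least $M'$ grid points. A comparison involving it has conditional mean of $w(q_i-q_l)$ at most $C/M'$. Hence the sum of $X_i$ over objects still hidden after stage $k-2$ has expectation at most $CNd/M'$. By Markov's inequality, at most $N/8$ of them have $X_i>C_2d/M'$, in expectation. ∎

### D.4 Proof of Theorem 3.1, part 1

We may assume $d\le d_k$. Let $\gamma'=\min\{\gamma,1/(2k)\}$. Whenever $2gM\le R$, conditions (3) and (4) give

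$$Md\le Rd_k\le N^{1-\gamma'}. \tag{13}$$

We count ordered pairs. The expected number of pairs of equal quality is at most $N^2/M$. By Lemma D.1,

$$\mathbb E(\text{number of neglected pairs})\le4N^{-\lambda/8}N^2/M. \tag{14}$$

We use two facts in the opposite direction. By Cauchy–Schwarz, any $G$ objects contain at least $G^2/M-G$ pairs of equal quality. In expectation, at most $2Nd$ pairs are ever compared.

**Narrow gaps.** Take $g^\beta=C_3y$ and $M'=\lceil2C_2dg^\beta/(c_2L)\rceil$, and suppose $2gM\le R$.

Since $d/\Lambda\le3e^y$, a large enough $C_3$ ensures (b) whenever $T_i,T_j\le8d$. Any two quiet objects satisfy the first alternative in (c).

By Lemma D.2 and Markov's inequality, at least $N/2$ objects in expectation are quiet and have $T_i\le8d$. The expected number of neglected pairs is therefore at least

$$\frac{N^2}{4M}-N-2Nd\ge\frac{N^2}{8M},$$

which contradicts (14). Thus $R<2gM$. By (11), $M'\le Cdy/L$, and we obtain

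$$d^{k-1}\ge cRL\,y^{-1-1/\beta}. \tag{15}$$

**Wide gaps.** Take $g^\beta=C_4L$, with $C_4$ so large that $w(g/2)\le N^{-3}$. Fix $\alpha>0$ with $2\alpha<\min\{c_2,\lambda/8,\gamma'\}$. Take $M'=\lceil C_2d/(\alpha L)\rceil$, and suppose $2gM\le R$.

In expectation, at least $N^2/(4M)$ pairs of quiet objects have equal quality and are not compared with each other in the first $k-1$ stages. These pairs are determined before the answers of stage $k-1$ arrive.

Such a pair has at most $2\alpha L$ even comparisons, all in stage $k-1$. They are independent fair coins. So the pair wins all of them, and thereby satisfies (c), with conditional probability at least $N^{-2\alpha}$.

Remove the pairs compared with each other in stage $k$, and those containing an object with $T_i>N^2$. This removes at most $2Nd+4d$ pairs in expectation. Every remaining pair is neglected. Their expected number is at least

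$$N^{-2\alpha}\frac{N^2}{4M}-6Nd\ge N^{-2\alpha}\frac{N^2}{8M},$$

by (13). This again contradicts (14). Thus $R<2gM$, and $M'\le Cd/L$ gives

$$d^{k-1}\ge cRL^{1-1/\beta}. \tag{16}$$

Together, (11), (15) and (16) show that $d\ge cd_k$. ∎

### D.5 Proof of Theorem 3.2

For the upper bound, use the star graph of [1]. Gauge every object against object 1 with range $R$, and sort the estimates.

For the lower bound, (11) lets us assume $R\ge4$ and $d\ge1$. Put $g=R/4$ and $\pi=1/(16d)$. Independently give each object quality $2g$ with probability $\pi$, and quality $0$ otherwise.

Call an object *good* if it has quality $2g$, has no even comparison, and has at most $16d$ comparisons in stage 1 and at most $16d/\pi$ in stage 2. The first list is independent of the qualities. So each of the last three requirements excludes at most $\pi N/8$ objects of quality $2g$, in expectation. The expected number of good objects is therefore at least $\pi N/2$.

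Suppose $d\le c\min\{e^{cR^\beta},N^{1/3}\}$ for a small enough $c$. The first bound on $d$ ensures that any two good objects satisfy (b) and the second alternative in (c). The second ensures that the expected number of neglected pairs of quality $2g$ is at least

$$\frac{\pi^2N^2}4-N-2Nd\ge\frac{\pi^2N^2}8.$$

Lemma D.1 bounds this expectation by $4N^{-\lambda/8}\pi^2N^2$, a contradiction. ∎
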